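# Spectral Decay and the Min-max Rate of Distributed Heterogeneous Learning with Intermittent Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated mini-batch SGD has error $HB^2/R^2$ after $R$ communication rounds. This rate is min-max optimal for smooth convex distributed learning even when the machines share an optimum (Patel et al., 2024). The usual way around this barrier is to assume that the machines are similar. We assume instead that the eigenvalues of each machine's Hessian decay, and we let the machines be otherwise unrelated. Suppose the $i$-th eigenvalue is at most $Hi^{-a}$ at every point and polynomial local computation is allowed. We determine the min-max rate over all randomized algorithms, up to logarithmic factors. For $a<1$ it is still $HB^2/R^2$. For $a>1$ and $M\le R$ machines it is $HB^2M^{a-1}/R^{2a+1}$. The optimal algorithm runs local SGD steps with injected noise, and neither its rounds nor its gradient calls depend on the dimension. No distributed zero-respecting algorithm attains this rate.

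## 1 Introduction

We study the problem of minimizing an average of convex objectives held by $M$ machines,

$$\min_{x\in\mathbb R^d}\Big(F(x):=\frac1M\sum_{m\in[M]}F_m(x)\Big),\tag{1}$$

under intermittent communication (IC). The machines communicate $R$ times, and each computes $K$ stochastic gradients of its own objective before every communication. The main question in this setting is when a large $K$ can make up for a small $R$.

Patel et al. (2024) showed that a shared optimum does not suffice. Local SGD then has error of order $HB^2/R$. No distributed zero-respecting algorithm improves on the rate $HB^2/R^2$ of accelerated mini-batch SGD, whatever the value of $K$. They therefore turned to second-order assumptions, in particular a bound $\tau$ on the spectral norm of $\nabla^2F_m-\nabla^2F_n$. Their conjecture that local SGD benefits from a small $\tau$ has since been proved (Patel et al., 2025, 2026). Proximal methods attain $\tau B^2/R^2$ (Kovalev et al., 2022; Jiang et al., 2024).

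These results give no improvement when $\tau$ is comparable to $H$, and a shift of the covariates in one direction is enough to cause that. On the other hand, the instance that makes mini-batch SGD optimal gives every machine at least about $R/2$ eigenvalues of order $H$, whereas spectra in learning problems typically decay. We determine what this decay is worth.

**1. Slow decay does not help any algorithm.** If the eigenvalues decay as $i^{-a}$ with $a<1$, accelerated mini-batch SGD remains optimal up to logarithms among all randomized algorithms (Theorem 1). It follows that measuring $\tau$ in the Frobenius norm, or in any Schatten $p$-norm with $p>1$, does not improve the exponent of $R$.

**2. Summable decay beats mini-batch SGD under arbitrary heterogeneity.** Our main upper bound (Theorem 2) reads as follows.

> ***If, at every point, all but the top $k$ eigenvalues of each machine's Hessian sum to at most $T$, then $\tilde O\big(\sqrt{Mk}+(TB^2/\epsilon)^{1/3}\big)$ rounds suffice for error $\epsilon$.***

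The eigenvectors may vary across machines and from point to point, and the Hessians need not be Lipschitz.

**3. The resulting rate is optimal, and zero-respecting algorithms miss it.** For $a>1$ and $M\le R$, the min-max rate is $HB^2M^{a-1}/R^{2a+1}$ (Theorem 3). The exponent of $R$ thus jumps from $2$ to $3$ at $a=1$. Zero-respecting algorithms cannot do better than $HB^2/R^{a+1}$, which is worse by a factor of at least $R$, up to logarithms.

Spectral decay is known to speed up serial optimization of quadratics (Axelsson and Lindskog, 1986) and of functions with Lipschitz Hessians (Liu et al., 2023). The closest techniques to ours come from parallel optimization (Bubeck et al., 2019; Carmon et al., 2020, 2023) and from the entropic barrier (Bubeck and Eldan, 2015; Abernethy and Hazan, 2016). Ghadiri et al. (2024) use that barrier to bound the bits exchanged in distributed optimization. We credit the individual ingredients where they appear.

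**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide constants that depend at most on $a$. We write $\lambda_i(A)$ for the $i$-th largest eigenvalue of $A$, $F^\star$ for $\min F$, and $\xi$ for a standard Gaussian vector.

## 2 Setting and Preliminaries

| Type of result (reference) | $a<1$ | $a>1$ |
|---|---|---|
| Local SGD lower bound (Patel et al., 2024) | $HB^2/R$ | $HB^2/R$ |
| Acc. mini-batch SGD upper bound (Ghadimi and Lan, 2012) | $HB^2/R^2$ | $HB^2/R^2$ |
| Zero-respecting lower bound (Theorem 1) | $HB^2/R^2$ | $HB^2/R^{a+1}$ |
| Algorithm-independent lower bound (Theorem 1) | $HB^2/R^2$ | $HB^2M^{a-1}/R^{2a+1}$ |
| Algorithm 1 upper bound (Theorem 3) | | $HB^2M^{a-1}/R^{2a+1}$ |

*Table 1: Error on the class $\mathcal P_a^{H,B,\sigma}$, up to logarithmic factors, for $2\le M\le R$ and polynomially large $K$. The first row applies because its hard instance has rank-one Hessians.*

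Each $F_m$ is convex and has an $H$-Lipschitz gradient. Its Hessian therefore exists almost everywhere, and all statements about Hessians are meant in that sense. Some minimizer $x^\star$ of $F$ has $\|x^\star\|\le B$. Machine $m$ has an unbiased oracle for $\nabla F_m$ with variance at most $\sigma^2$ and fresh randomness at every call.

In each round, every machine makes $K$ adaptive oracle calls anywhere in $\mathbb R^d$. The machines then exchange messages of any length. Algorithms may be randomized and may know the problem parameters. An algorithm is *distributed zero-respecting* if every query, and the output, is supported on coordinates that appeared in gradients already available to the machine concerned. This class includes local SGD, mini-batch SGD, and their accelerated and variance-reduced variants.

**Assumption 1 (Bounded Spectral Tail).** For an integer $k\ge0$, some $T\ge 0$, and all $m$ and $x$,
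$$\sum_{i>k}\lambda_i(\nabla^2F_m(x))\le T.$$

**Assumption 2 (Power-law Spectrum).** For some $a\ge0$ and all $m$, $x$ and $i$,
$$\lambda_i(\nabla^2F_m(x))\le Hi^{-a}.$$

We write $\mathcal P_a^{H,B,\sigma}$ for the instances, in any dimension, that satisfy Assumption 2. The case $a=0$ is the usual smooth convex class. Neither assumption compares two machines.

**Remark 1 (Linear prediction).** Suppose each machine fits a linear predictor with a loss whose second derivative lies in $[0,1]$. Let its covariates have mean $\mu_m$ and covariance $\Sigma_m$, as in the regression model of Patel et al. (2024). Then $\nabla^2F_m\preceq\mu_m\mu_m^\top+\Sigma_m$. Assumption 2 therefore follows from the standard capacity condition on each machine's covariates (Caponnetto and De Vito, 2007), with no limit on covariate or concept shift.

This leads to our question.

> ***For which $a$ can accelerated mini-batch SGD be beaten on $\mathcal P_a^{H,B,\sigma}$, and by how much?***

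## 3 Limited Utility of Slow Spectral Decay

All our lower bounds come from one family of instances.

**Proposition 1.** Let $P\ge1$ be an integer with $2P\le M$, and let $n$ be a power of two with $N:=2Pn>R$. Put $L=\log_2(2n)$ and $\ell_0=\ln(4N(MKR+1))$. Fix $s>0$ and an integer $b\ge384\ell_0LnN$. For every algorithm there is an instance in dimension $Pb$, with exact gradients and a shared optimum of norm $B$, such that

$$\lambda_i(\nabla^2F_m(x))\le s\Big(\frac{4L}{i}\mathbf 1[i\le n]+\frac{64n\ell_0}{b}\mathbf 1[i\le2b]\Big),\qquad \mathbb EF(\hat x)-F^\star\ge\frac{snB^2}{128LN^3}.\tag{2}$$

For zero-respecting algorithms, the second term of the eigenvalue bound can be omitted.

The proof is in Appendix A. Like Arjevani and Shamir (2015), we split the links of a chain between machines. Like Woodworth and Srebro (2016), we rotate the chain at random. The usual chain adds up its $n$ links, so its Hessian has trace of order $n$. We combine the links through a binary tree of smoothed maxima, which reduces the trace to order $\log n$.

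The second term in (2) is the curvature spent on hiding the undiscovered links from random queries. It comes from a smooth variant of the wall function of Bubeck et al. (2019). This curvature can be spread over as many directions as we like, but its trace stays fixed. That is why summability is the threshold.

**Theorem 1 (Lower bounds).** Let $M,R\ge2$ and $K\ge1$. In each case below, every algorithm of the stated kind has an instance in $\mathcal P_a^{H,B,0}$, with a shared optimum, on which the bound holds.

1. For $a<1$ and any algorithm, $\ \mathbb EF(\hat x)-F^\star\gtrsim\dfrac{HB^2}{R^2\log^2R}$.
2. For $a\ge1$ and any algorithm, $\ \mathbb EF(\hat x)-F^\star\gtrsim\dfrac{HB^2\min\{M,R\}^{a-1}}{R^{2a+1}\log^{2a}(MKR)}$.
3. For $a\ge1$ and any zero-respecting algorithm, $\ \mathbb EF(\hat x)-F^\star\gtrsim\dfrac{HB^2}{R^{a+1}\log^2R}$.

**Remark 2 (Stronger norms for second-order heterogeneity).** Fix $p>1$ and choose $a\in(1/p,1)$. Under Assumption 2, every difference $\nabla^2F_m-\nabla^2F_n$ has Schatten $p$-norm $O_p(H)$. So if these differences are bounded by $\tau$ in the Schatten $p$-norm, the min-max error is still $\Omega_p(\tau B^2/(R^2\log^2R))$. Up to the logarithm, this is the rate already achievable under the spectral norm.

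## 4 Beating Accelerated Mini-batch SGD without a Heterogeneity Assumption

**Theorem 2 (Upper bound).** Let Assumption 1 hold and let $0<\epsilon\le HB^2$. Put $\kappa=HB^2/\epsilon$, $\ell=\log_2(32\kappa)$, and

$$N=\max\Big\{1,\ \sqrt{Mk\ell},\ (5TB^2/\epsilon)^{1/3}\Big\}.$$

Algorithm 1 returns $\hat x$ with $\mathbb EF(\hat x)-F^\star\le2\epsilon$ after $O(N\ell^2)$ rounds. The number of oracle calls and of vectors sent in each round is polynomial in $M$, $N$, $\kappa$ and $\sigma B/\epsilon$, and does not depend on $d$.

The term $\sqrt{Mk}$ has the form of an interior-point bound. The exponent $1/3$ is what ball acceleration (Carmon et al., 2020) gives for a Gaussian smoothing of $F$. Nesting one method inside the other would compound their costs. The step below makes the costs add.

### 4.1 The Algorithm

Let $\rho=B/N^{3/2}$ and $\bar\beta=5N^2/(M\epsilon)$. The algorithm runs in phases, each with an inverse temperature $\beta\le\bar\beta$. Within a phase, put $f_m(x)=\beta F_m(\rho x)$. This function is $\Lambda$-smooth with $\Lambda=\beta H\rho^2\le5\kappa/(MN)$.

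**Local updates.** Given a center $c$, machine $m$ starts from $Y_0=c+\xi$ and runs

$$Y_{j+1}=Y_j-\eta\big(\hat\nabla f_m(Y_j)+Y_j-c\big)+\sqrt{\eta(2-\eta)}\,\xi_j,\tag{3}$$

where $\hat\nabla f_m$ is a stochastic gradient. These are local SGD steps on a FedProx objective (Li et al., 2020), with injected noise. They approximately sample

$$p_{m,c}(y)\propto\exp\big(-f_m(y)-\tfrac12\|y-c\|^2\big),$$

the distribution used by Entropy-SGD (Chaudhari et al., 2017) and the proximal sampler (Lee et al., 2021). We write $\|v\|_{m,c}^2$ for the variance of $\langle v,Y\rangle$ when $Y\sim p_{m,c}$.

**The surrogate objective.** Define

$$\psi_m(c)=-\ln\mathbb E\,e^{-f_m(c+\xi)},\qquad\phi_m(x)=\sup_c\big\{\psi_m(c)-\tfrac12\|c-x\|^2\big\},\qquad\Phi(x)=\sum_m\phi_m(x)+\frac{\|x\|^2}{2N}.$$

**Lemma 1.** The function $\phi_m$ is convex and $\Lambda$-smooth, and $f_m\le\phi_m\le f_m+N^2/M$. The point $c_m(x):=x+\nabla\phi_m(x)$ is the unique center $c$ for which $p_{m,c}$ has mean $x$.

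**The server step.** At a point $x$ with $g=\nabla\Phi(x)\neq0$, define for $t\in[0,1]$

$$y_t=\arg\min_y\Big\{\Phi(y)+\tfrac12\|y-x-(1-t)g\|^2\Big\},\tag{4}$$

$$\delta_t=\langle g,x-y_t\rangle,\qquad\alpha_t=t-\frac{\delta_t}{\|g\|^2},\qquad\Theta_t=\max\Big\{\frac{\delta_t}{N},\ 10^4N\alpha_t\Big\}.$$

We have $y_0=x$ and $\Theta_0=0$. If $\|g\|^2\ge2N$, then $\Theta_1\ge1$, because one of $\alpha_1$ and $\delta_1/\|g\|^2$ is at least $1/2$.

**Lemma 2.** We have $\alpha_t,\delta_t\ge0$. If $\Theta_t\le1$, then

- (a) $\Phi(y_t)\le\Phi(x)-(1-\alpha_t)\delta_t$;
- (b) $\|\nabla\Phi(y_t)\|^2-N\le(1-\alpha_t)(\|g\|^2-N)$;
- (c) $\big\|c_m(y_t)-c_m(x)+\delta_tg/\|g\|^2\big\|_{m,c_m(y_t)}\le0.03$ for every $m$.

By (a) and (b), a step with $\Theta_t\in[1/2,1]$ either lowers $\Phi$ by $\Omega(N)$ or contracts $\|g\|^2-N$ by a factor $1-\Omega(1/N)$. Shrinking the gradient along a path is familiar from self-concordant minimization (Dvurechensky and Nesterov, 2018).

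Part (c) is what saves communication. Each new center stays close to a line that is known before the round begins. The machines can therefore sample along that line, and the server can solve (4) by reweighting their samples. Bubeck et al. (2019) and Carmon et al. (2023) use such reweighting for Gaussian samples.

> **Algorithm 1.** Start at $x=0$. For $j=\lceil\log_2\kappa\rceil,\dots,1,0$, set $\beta=2^{-j}\bar\beta$ and do the following.
>
> 1. In one round, each machine computes and sends an estimate of $c_m(x)$. These give an estimate $\hat g$ of $g=\sum_m(c_m(x)-x)+x/N$.
> 2. While $\|\hat g\|^2>3N$, spend one round as follows. Each machine runs (3) at centers along the ray from $c_m(x)$ in direction $-\hat g$, and sends the samples with their stochastic gradients. The server approximates $y_t$ for some $t$ with $\Theta_t\in[1/2,1]$, moves $x$ there, and updates its estimates of $c_m(x)$ and $g$.
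>
> Return the projection of $\rho x$ onto the ball of radius $4B$.

Appendix B gives the remaining details, including one round of preprocessing, and proves Theorem 2.

### 4.2 The Min-max Rate

**Theorem 3.** Let $M,R\ge2$. Let $K$ exceed a polynomial in $M$, $R$ and $\sigma/(HB)$ that depends only on $a$. Up to factors polylogarithmic in $MKR$, the min-max error on $\mathcal P_a^{H,B,\sigma}$ is

$$\frac{HB^2}{R^2}\quad\text{if }a<1,\qquad\qquad\frac{HB^2M^{a-1}}{R^{2a+1}}\quad\text{if }a>1\text{ and }M\le R.$$

If Assumption 2 is replaced by $\operatorname{tr}\nabla^2F_m\le H$, the min-max error is $HB^2/R^3$ for every $M\ge2$, in the same sense. All three rates are unchanged if the machines are required to share an optimum.

**Remark 3 (The boundary case).** For $a=1$ in dimension $d$, the trace is at most $H(1+\ln d)$. Theorem 2 then matches the lower bound $HB^2/R^3$ up to one further factor of $\log d$.

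## 5 Discussion

Accelerated mini-batch SGD can be beaten without any similarity between the machines. Among power laws, the threshold is summability of each machine's spectrum. Beyond that threshold, zero-respecting lower bounds give the wrong exponent, even with a number of queries independent of the dimension.

Our results concern rounds. Algorithm 1 is not plain local SGD: it sends many vectors per round and needs a polynomial $K$ that we have not optimized. We do not show that sequential local steps are necessary for its rate. The lower bounds apply to the whole class, and subclasses such as least squares can be easier. One range of parameters also remains unresolved.

**Open Problem.** For $a>1$ and $M>R$, our bounds place the min-max error between $HB^2R^{-(a+2)}$ and $HB^2\min\{R^{-3},M^{a-1}R^{-(2a+1)}\}$, up to logarithms. What is the correct rate?

## A Missing Details from Section 3

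Let $\omega$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\omega''(t)=\max\{0,1-|t-1|\}$. Then $\omega',\omega''\in[0,1]$ and $\omega(t)\ge\max\{0,t-1\}$.

### A.1 A Chain with Logarithmic Trace

For $n$ a power of two, put $e_n=n\log_2(2n)$. Define $G_n:\mathbb R^n\to\mathbb R$ by $G_1=\omega$ and

$$G_{2n}(u,u')=G_n(u)+2n\,\omega\Big(\frac{\mathbf 1^\top u-e_n+G_n(u')-G_n(u)}{2n}\Big).$$

**Lemma 3.** The function $G_n$ is convex and $C^2$, and it has the following properties.

- (a) $\nabla G_n\in[0,1]^n$ and $\operatorname{t r}\nabla^2G_n\le\log_2(2n)$.
- (b) $G_n(u)\ge\max\{0,\mathbf 1^\top u-e_n\}$.
- (c) $G_n(0)=0$. If $u_i\le0$ for all $i>j$, where $j\ge0$, then $G_n(u)=G_n(u_1,\dots,u_j,0,\dots,0)$.

*Proof.* All claims hold for $n=1$. We pass from $n$ to $2n$.

The gradient of $G_{2n}$ is $(1-\omega')(\nabla G_n(u),0)+\omega'(\mathbf 1,\nabla G_n(u'))$, which lies in $[0,1]^{2n}$. Its Hessian is

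$$\operatorname{diag}\big((1-\omega')\nabla^2G_n(u),\ \omega'\nabla^2G_n(u')\big)+\frac{\omega''}{2n}zz^\top,\qquad z=(\mathbf 1-\nabla G_n(u),\nabla G_n(u')).$$

This matrix is positive semidefinite. Since $\|z\|^2\le2n$, the bound on the trace grows by one. This proves convexity and (a).

For (b), we have $G_{2n}\ge G_n(u)\ge0$ and
$$G_{2n}\ge\mathbf 1^\top u-e_n+G_n(u')-2n\ge\mathbf 1^\top(u,u')-e_{2n}.$$

For (c), if $j>n$, apply the induction hypothesis to $u'$. If $j\le n$, then $G_n(u')=0$, so the argument of $\omega$ is nonpositive by (b). Hence $G_{2n}(u,u')=G_n(u)$, and we apply the hypothesis to $u$. ∎

### A.2 The Wall

Split $\mathbb R^{Pb}$ into $P$ coordinate blocks of dimension $b$. Draw $2n$ uniformly random orthonormal vectors in each block, independently across blocks. List them block by block as $v_1,\dots,v_N$. Write $x_i=\langle x,v_i\rangle$, and let $\Pi_j$ project onto the orthogonal complement of $v_1,\dots,v_j$. Let $D_p$ project onto blocks $p-1$ and $p$, or onto block $1$ alone when $p=1$.

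Put $\theta^2=4\ell_0/b$ and $\Gamma=8NL$. The assumption on $b$ says that $12n\Gamma\theta^2\le1$.

Call $x$ *$j$-generic* if, for every $i>j$, $|x_i|$ is at most $\theta$ times the norm of the part of $\Pi_jx$ in the block of $v_i$. In that case $z=D_px$ satisfies $|z_i|\le\theta\|\Pi_jz\|$ for all $p$ and all $i>j$. Define

$$W_j(z)=\max_y\Big\{\langle z,y\rangle-\tfrac12\|y\|^2-\tfrac12\max\big(\|y\|^2,\ \theta^{-2}y_1^2,\dots,\theta^{-2}y_j^2\big)\Big\},\qquad W=W_N,$$

$$w_p(x)=3+\omega\big(4\theta\sqrt{W(D_px)}-1\big),\qquad x^\star=\Gamma\sum_{i\le N}v_i.$$

**Lemma 4.**

- (a) The function $w_p$ is convex, $\|\nabla w_p\|\le3\theta$, and $\nabla^2w_p\preceq16\theta^2D_p$.
- (b) $w_p(x^\star)=3$.
- (c) At a $j$-generic point $x$, replacing $W$ by $W_j$ changes neither $w_p(x)$ nor $\nabla w_p(x)$. Moreover, $w_p(x)\ge1+2\theta\|\Pi_jD_px\|$.

*Proof.* (a) Each $W_j$ is the conjugate of a $1$-strongly convex function. It is therefore $1$-smooth, and its gradient is the unique maximizer $y$. The function $W$ is nonnegative, convex and $2$-homogeneous, so $\sqrt W$ is convex. Smoothness gives $\|\nabla W\|^2\le2W$. Where $W>0$, it follows that $\|\nabla\sqrt W\|^2\le1/2$ and $\nabla^2\sqrt W\preceq I/(2\sqrt W)$. The claims now follow from the chain rule, since the derivatives of $\omega$ vanish unless $\sqrt W>1/(4\theta)$.

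(b) We have $\langle D_px^\star,y\rangle\le4n\Gamma\max_i|y_i|$, so $W(D_px^\star)\le\frac12(4n\Gamma\theta)^2$. Hence $4\theta\sqrt{W(D_px^\star)}\le12n\Gamma\theta^2\le1$.

(c) Let $y$ attain $W_j(z)$ for $z=D_px$. The penalty depends on $\Pi_jy$ only through its norm, so $\Pi_jy$ is a multiple of $\Pi_jz$. Thus $|y_i|\le\theta\|y\|$ for $i>j$, and the objectives defining $W$ and $W_j$ agree at $y$. Since $W\le W_j$, the point $y$ also attains $W(z)$. The values and gradients therefore agree. Finally, the choice $y=\Pi_jz/2$ gives $W_j(z)\ge\|\Pi_jz\|^2/4$. ∎

### A.3 Proof of Proposition 1

**The instance.** Set $x_0=\Gamma$ and define the links $u_i(x)=x_{i-1}-x_i$ for $i\in[N]$. For a block $p$ and a parity $q$, let $I_{p,q}$ list the $n$ indices of that block and parity in increasing order. Define

$$f_{p,q}(x)=G_n\big((u_i(x)-w_p(x))_{i\in I_{p,q}}\big)+n\,(w_p(x)-3).$$

Distribute these $2P$ functions among the machines as evenly as possible. Each is then held by at least $M/(4P)$ machines. All of them are nonnegative and vanish at $x^\star$, which is therefore a shared optimum.

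**The spectrum.** Let $J$ be the matrix with rows $\nabla u_i-\nabla w_p$ for $i\in I_{p,q}$. The vectors $\nabla u_i$ are orthogonal, so $\|J\|\le\sqrt2+3\theta\sqrt n\le2$. We have

$$\nabla^2f_{p,q}=J^\top\nabla^2G_n\,J+(n-\mathbf 1^\top\nabla G_n)\nabla^2w_p.$$

Both terms are positive semidefinite and supported on the range of $D_p$, whose dimension is at most $2b$. The first has rank at most $n$ and trace at most $4L$. The second has norm at most $16n\theta^2=64n\ell_0/b$. Weyl's inequality gives the eigenvalue bound in (2) with $s=1$.

**One link per round.** Let $j\equiv q\pmod 2$. Define the *level-$j$ version* of $f_{p,q}$ by replacing $W$ with $W_j$ and setting to zero the arguments of $G_n$ with index $i>j$. It depends only on $v_1,\dots,v_j$.

At a $j$-generic point, this version has the same value and gradient as $f_{p,q}$. Indeed, $j+1\notin I_{p,q}$. For $i\in I_{p,q}$ with $i\ge j+2$, Lemma 4(c) gives $u_i-w_p\le-1$. So Lemma 3(c) applies in a neighborhood of the point, and Lemma 4(c) handles the wall.

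Fix the algorithm's randomness and consider a simulated run. In round $r$, a machine of parity $q$ is answered at the level $j\in\{r-1,r\}$ with $j\equiv q$. By induction, its queries in that round depend only on $v_1,\dots,v_j$. The output depends only on $v_1,\dots,v_R$.

Given $v_1,\dots,v_j$, each later $v_i$ is uniform on the unit sphere of a subspace of dimension at least $b/2$. By the spherical cap bound, a query violates genericity at index $i$ with probability at most $2e^{-b\theta^2/4}=2e^{-\ell_0}$. A union bound shows that, with probability at least $1/2$, every simulated query is generic at its level and the output is $R$-generic. On this event the simulated run equals the real run.

**The error.** By Lemma 3(b) and telescoping, $S:=\sum_{p,q}f_{p,q}(\hat x)$ satisfies
$$S\ge\Gamma-\hat x_N-N(L+3).$$
If $\hat x$ is $R$-generic, Lemma 4(c) also gives $S\ge w_P(\hat x)-3\ge2|\hat x_N|-2$. Adding half of the second bound to the first yields $\frac32S\ge\Gamma-5NL=3NL$. Hence $F(\hat x)\ge S/(4P)\ge nL$. The expected error is thus at least $nL/2$ for some fixed choice of the $v_i$.

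Now replace each function $f$ by $sr^2f(\cdot/r)$, where $r=B/\|x^\star\|$. Since $\|x^\star\|^2=64L^2N^3$, this gives (2).

**Zero-respecting algorithms.** Take the $v_i$ to be coordinate vectors and set $w_p\equiv3$. This removes the second term of the Hessian. If $j\equiv q$ and $x$ is supported on $v_1,\dots,v_j$, then so is $\nabla f_{p,q}(x)$, by Lemma 3(c). Hence $\hat x_N=0$, and the first bound on $S$ finishes the proof. ∎

### A.4 Proof of Theorem 1

In each case, let $n$ be the least power of two with $2Pn>R$. Our choices have $2P\le R$, so $N\le2R$.

For part 1, take $P=1$ and $s=H/(8L)$. Since $a<1$, we can choose $b$ so large that $64sn\ell_0/b\le\frac12H(2b)^{-a}$. Then (2) implies Assumption 2 and an error $\gtrsim HB^2/(L^2R^2)$.

For part 2, take $P=\lfloor\min\{M,R\}/2\rfloor$, $b=\lceil384\ell_0LnN\rceil$, and

$$s=\frac H2\min\Big\{\frac{n^{1-a}}{4L},\ \frac{b(2b)^{-a}}{64n\ell_0}\Big\}\gtrsim\frac{Hb^{1-a}}{n\ell_0}.$$

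The last inequality uses $L\le n\le b$. Assumption 2 holds, and the error is $\gtrsim HB^2b^{1-a}/(\ell_0LR^3)$. It remains to substitute $b\lesssim\ell_0LR^2/\min\{M,R\}$.

For part 3, take $P=1$ and $s=Hn^{1-a}/(4L)$. ∎

## B Missing Proofs from Section 4

### B.1 Useful Facts

We drop the index $m$ when only one machine is involved. Let

$$A(c)=\tfrac12\|c\|^2-\psi(c)=\ln\mathbb E\,e^{\langle c,\xi\rangle-f(\xi)}.$$

Then $\nabla A(c)$ and $\nabla^2A(c)$ are the mean and covariance of $p_c$. Also $\nabla\psi(c)=\mathbb E_{p_c}\nabla f$, and $\phi=A^*-\frac12\|\cdot\|^2$, where $A^*$ is the convex conjugate. We use three standard facts.

**(F1)** The Cramér–Rao and Brascamp–Lieb inequalities give $(1+\Lambda)^{-1}I\preceq\nabla^2A\preceq I$. In particular $\|v\|_c\le\|v\|$.

**(F2)** A centered log-concave real variable $Z$ has $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ (Bubeck and Eldan, 2015). Hence $A$ is self-concordant, and so is $A^*$. Let $U$ be self-concordant and let $r=(v^\top\nabla^2U(z)v)^{1/2}\le1/2$. Then (Nesterov, 2004, Section 4.1)

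$$U(z+v)\le U(z)+\langle\nabla U(z),v\rangle+r^2,\qquad\nabla^2U(z+v)\preceq(1-r)^{-2}\nabla^2U(z).$$

**(F3)** The measure $p_c$ has Poincaré constant at most $1$. The Gaussian transport and log-Sobolev inequalities bound its squared $2$-Wasserstein distance from $\mathcal N(c,I)$ by $\mathbb E_{p_c}\|\nabla f\|^2$. Its stationary Langevin diffusion $X$ satisfies $\mathbb E|u(X_t)-u(X_0)|^2\le2t\,\mathbb E_{p_c}\|\nabla u\|^2$ for Lipschitz $u$ (Bakry et al., 2014).

### B.2 Proof of Lemma 1

By (F1), $0\preceq\nabla^2\phi\preceq\Lambda I$. Also $c(x)=\nabla A^*(x)$, so $c(\cdot)$ is the inverse of the mean map $\nabla A$.

For the lower bound, put $s=\nabla f(x)$. Convexity gives $f(x+s+\xi)\ge f(x)+\langle s,s+\xi\rangle$. Hence $\psi(x+s)\ge f(x)+\frac12\|s\|^2$, and so $\phi(x)\ge f(x)$.

For the upper bound, define

$$S_tu(c)=-\ln\mathbb E\,e^{-u(c+\sqrt t\xi)},\qquad Q_tu(c)=\min_y\Big\{u(y)+\frac{\|y-c\|^2}{2t}\Big\}.$$

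Both are monotone semigroups that commute with adding constants. The Gibbs variational inequality gives $S_tu(c)\le\mathbb Eu(y+\sqrt t\xi)+\|y-c\|^2/(2t)$ for every $y$. For smooth convex $u$, therefore,

$$S_tu\le Q_tu+\tfrac t2\sup\operatorname{tr}\nabla^2u.\tag{5}$$

Put $T'=\beta\rho^2T$. Assumption 1 gives $\operatorname{tr}\nabla^2f\le k\Lambda+T'$. The Hessian of $Q_tf$ at $y+t\nabla f(y)$ is $\nabla^2f(y)(I+t\nabla^2f(y))^{-1}$, and this change of variables is bi-Lipschitz. Hence $\operatorname{tr}\nabla^2Q_tf\le k/t+T'$.

Let $J=\lceil\log_2(1+\Lambda)\rceil$ and $t_0=2^{-J}$. By (5),

$$S_{t_0}f\le Q_{t_0}f+\tfrac12(k+t_0T'),\qquad S_tQ_tf\le Q_{2t}f+\tfrac12(k+tT').$$

Chaining these over $t=t_0,2t_0,\dots,1/2$ gives
$$\psi=S_1f\le Q_1f+\tfrac12\big(k(J+1)+T'\big).$$
Now $J+1\le\ell$, and both $k\ell$ and $T'$ are at most $N^2/M$. So $\psi(c)\le f(x)+\frac12\|c-x\|^2+N^2/M$ for all $c$ and $x$, which is the claim. ∎

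### B.3 Proof of Lemma 2

Drop the index $t$. Put $h=y-x$ and $w=\nabla\Phi(y)-g$. Optimality in (4) says that $h+w=-tg$. So for some $u\perp g$,

$$h=-\frac{\delta}{\|g\|^2}g+u,\qquad w=-\alpha g-u,\qquad\langle h,w\rangle+\|u\|^2=\alpha\delta.\tag{6}$$

Convexity gives $\langle h,w\rangle\ge0$. Thus $\alpha\delta\ge0$. Since $\alpha+\delta/\|g\|^2=t\ge0$, both $\alpha$ and $\delta$ are nonnegative. Now assume $\Theta\le1$, so that $\delta\le N$, $\alpha\le10^{-4}$ and $\alpha\delta\le10^{-4}$.

(a) By convexity and (6), $\Phi(y)\le\Phi(x)+\langle g+w,h\rangle\le\Phi(x)-\delta+\alpha\delta$.

(b) By (6), $\|g+w\|^2=(1-\alpha)^2\|g\|^2+\|u\|^2\le(1-\alpha)\|g\|^2+\alpha N$.

(c) Let $w_m=\nabla\phi_m(y)-\nabla\phi_m(x)$. Every summand of $\Phi$ is convex, so $\langle h,w_m\rangle\le\langle h,w\rangle\le10^{-4}$. The convex function $\tilde\phi=\phi_m-\langle\nabla\phi_m(x),\cdot\rangle$ is minimized at $x$ and has gradient $w_m$ at $y$. Hence $\tilde\phi(y)-\min\tilde\phi\le10^{-4}$.

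Let $C=\nabla^2A_m(c_m(y))$, so that $\nabla^2A_m^*(y)=C^{-1}$. The function $\tilde\phi-A_m^*$ is concave. By (F2), every $v$ with $v^\top C^{-1}v=10^{-4}$ therefore satisfies

$$-10^{-4}\le\tilde\phi(y+v)-\tilde\phi(y)\le\langle w_m,v\rangle+10^{-4}.$$

Minimizing over such $v$ gives $\|w_m\|_{m,c_m(y)}\le0.02$. The vector in (c) equals $u+w_m$, and $\|u\|\le0.01$ by (6). ∎

### B.4 Implementing a Step in One Round

In this subsection, *polynomial* means bounded by a fixed polynomial in $M$, $N$, $\kappa$ and $\sigma B/\epsilon$.

**Preprocessing.** In one initial round, machine $m$ averages gradients to obtain $\hat g_m$ within $HB/2$ of $\nabla F_m(0)$. It then subtracts $\langle\hat g_m-\frac1M\sum_n\hat g_n,\cdot\rangle$ from $F_m$. This changes neither $F$ nor any Hessian, and it ensures $\|\nabla F_m(0)\|\le2HB$.

The following quantities are now polynomial:

- the variance bound $\varsigma^2=(\beta\rho\sigma)^2$ for $\hat\nabla f$;
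- $\Xi^2:=\sup\|\nabla^2f\|_F^2\le\Lambda(k\Lambda+T')$;
- $\|\nabla\phi(0)\|$, because $\phi-f$ takes values in $[0,N^2]$ and has a $\Lambda$-Lipschitz gradient;
- $\mathbb E_{p_c}\|\nabla f\|^2$ for every $c$ of polynomial norm.

For the last item, (F3) gives the bound $\|\nabla\psi(c)\|^2+\Xi^2$. The map $\nabla\psi$ is $1$-Lipschitz, and it equals $\nabla\phi(0)$ at the point $c(0)=\nabla\phi(0)$.

**Lemma 5 (Sampling and reweighting).** Let $c^0$ have polynomial norm, and let $\iota$ be inverse polynomial. With polynomially many oracle calls, a machine can produce a batch $(Y^i,\hat\nabla f(Y^i))_i$ with the following property. For every fixed $v$ with $\|v\|_{c^0}\le1/4$, with probability at least $1-\iota$,

$$\Bigg\|\frac{\sum_ie^{\langle v,Y^i\rangle}\hat\nabla f(Y^i)}{\sum_ie^{\langle v,Y^i\rangle}}-\nabla\psi(c^0+v)\Bigg\|\le\iota.$$

*Proof.* We first analyze (3) at $c=c^0$. Dimension-free Langevin bounds of this kind appear in Freund et al. (2022).

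Take $\eta\le1/(2+\Lambda)$, and let $\gamma=-\ln(1-\eta)\le2\eta$. Consider the stationary diffusion $dX=-(X-c+\nabla f(X))\,dt+\sqrt2\,d\mathsf B$. Over the interval $[j\gamma,(j+1)\gamma]$ it makes the update (3) with the exact gradient, plus the remainder

$$r_j=-\int_0^\gamma e^{-(\gamma-t)}\big(\nabla f(X_{j\gamma+t})-\nabla f(X_{j\gamma})\big)\,dt.$$

By (F3), $\mathbb E\|r_j\|^2\le4\eta^3\Xi^2$. Couple the Gaussian terms of the two processes, and let $\varepsilon_j^2=\mathbb E\|Y_j-X_{j\gamma}\|^2$. The deterministic part of (3) is a $(1-\eta)$-contraction, and the oracle noise is centered. Young's inequality gives

$$\varepsilon_{j+1}^2\le\frac{(1-\eta)^2\varepsilon_j^2+\eta^2\varsigma^2}{1-\eta}+\frac{\mathbb E\|r_j\|^2}{\eta},\qquad\text{so}\qquad\varepsilon_j^2\le(1-\eta)^j\varepsilon_0^2+\eta(2\varsigma^2+4\Xi^2).$$

By (F3), the initial coupling can be chosen with $\varepsilon_0$ polynomial. So independent runs of polynomial length give points $Y^i$ coupled to exact samples $X^i\sim p_{c^0}$ at any inverse polynomial mean squared distance.

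Now let $Z=p_{c^0+v}/p_{c^0}$, which is proportional to $e^{\langle v,\cdot\rangle}$. Convexity of $A$ and (F2) give

$$\mathbb E_{p_{c^0}}Z^2=\exp\big(A(c^0+2v)-2A(c^0+v)+A(c^0)\big)\le e^{1/4}.$$

Moreover, $\mathbb E_{p_{c^0}}[Z^2\|\nabla f\|^2]=\mathbb E_{p_{c^0}}Z^2\cdot\mathbb E_{p_{c^0+2v}}\|\nabla f\|^2$ is polynomial.

Let $\zeta_i=\hat\nabla f(Y^i)-\nabla f(Y^i)$, which is centered given $(X^i,Y^i)$. By Chebyshev's inequality, for a batch of polynomial size, the averages of $Z(X^i)$ and of $Z(X^i)(\nabla f(X^i)+\zeta_i)$ are as close as required to $1$ and to $\nabla\psi(c^0+v)$.

Finally, replace $X^i$ by $Y^i$. If all the distances are at most $\iota'$, each weight changes by a factor within $e^{\pm\|v\|\iota'}$, and each gradient changes by at most $\Lambda\iota'$. By (F1), $\|v\|\le\sqrt{1+\Lambda}$. An inverse polynomial $\iota'$ therefore suffices, and Markov's inequality provides it for the whole batch. ∎

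Each evaluation below uses a fresh batch, so the evaluation points may be chosen adaptively. We also use one elementary fact. If a $(1-\gamma)$-contraction is iterated with errors at most $\iota$, then after $j$ steps the distance to its fixed point is at most $(1-\gamma)^j$ times the initial distance, plus $\iota/\gamma$.

By (F1), the map

$$c\mapsto y+\nabla\psi_m(c)\tag{7}$$

is a $\frac{\Lambda}{1+\Lambda}$-contraction with fixed point $c_m(y)$. To carry out step 1 of Algorithm 1, each machine iterates (7) locally from $c=x$ with $y=x$, sampling at every iterate.

**Lemma 6 (One step).** For every inverse polynomial $\iota'$, the following holds for all small enough inverse polynomial $\iota$. Suppose $x$ has polynomial norm, $\|g\|^2\ge2N$, and the server knows each $c_m(x)$ to accuracy $\iota$. Then one round with polynomial $K$ yields

- a point $x^+$ within $\iota'$ of some $y_t$ with $\Theta_t\in[1/2,1]$, and
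- estimates of every $c_m(x^+)$ to accuracy $\iota$.

The failure probability can be made any inverse polynomial.

*Proof.* Let $\hat c_m$ be the estimate of $c_m(x)$. Machine $m$ sends polynomially many batches at each of the centers

$$\hat c_m-s\,\hat g/\|\hat g\|,\qquad s\in\tfrac1{50}\mathbb Z\cap[0,\sqrt N+1].$$

The rest of the computation takes place on the server.

*Evaluating $\nabla\psi_m$.* Suppose $\Theta_t\le1$ and the server knows $y_t$ to within $r:=1/(200(1+\Lambda))$. Since $\delta_t/\|g\|\le\sqrt N$, it can select a sampled center $c^0$ within Euclidean distance $0.05$ of $c_m(x)-\delta_tg/\|g\|^2$.

Put $\bar c=c_m(y_t)$. Lemma 2(c) gives $\|c^0-\bar c\|_{m,\bar c}\le0.1$. If $\|c-\bar c\|\le0.1$, then (F2) gives $\|c-c^0\|_{m,c^0}\le0.2/0.9<1/4$. By Lemma 5, the server can evaluate $\nabla\psi_m(c)$ at any such $c$.

*Computing $y_t$.* Suppose the server also knows each $c_m(y_t)$ to within $0.01$. The map $c_m(\cdot)$ is $(1+\Lambda)$-Lipschitz. So whenever $\|y-y_t\|\le2r$, the point $c_m(y)$ is within $0.01$ of $\bar c$. The iteration (7), started from the known estimate, then stays within $0.1$ of $\bar c$. It computes $c_m(y)$, and hence $\nabla\Phi(y)$, to any inverse polynomial accuracy.

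Gradient descent on (4) with step $1/(1+6\kappa)$ is a contraction with factor $1-1/(1+6\kappa)$. Run with these gradients, it stays within $2r$ of $y_t$. It computes $y_t$ to accuracy $O(M\iota)$, where the limit comes from the error in $\hat g$.

*Choosing $t$.* The point $y_t$ is $\|g\|$-Lipschitz in $t$, so $c_m(y_t)$ and $\Theta_t$ have polynomial Lipschitz constants. The server starts from $t=0$, where $y_0=x$, and increases $t$ along an inverse polynomial grid. The grid is fine enough that each solution supplies the starting estimates for the next, and that $\Theta_t$ changes by at most $1/20$ per increment.

The server estimates $\Theta_t$ to within $1/20$ and stops when the estimate first exceeds $3/4$. Every visited $t$ then has $\Theta_t\le1$, and the last has $\Theta_t\ge1/2$. The search does stop, because $\Theta_1\ge1$.

Let $x^+$ be the last computed point. A final run of (7) at $y=x^+$ gives $c_m(x^+)$ to accuracy $\iota$, so errors do not compound across rounds. There are polynomially many evaluations, and a union bound controls the failure probability. ∎

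### B.5 Proof of Theorem 2

Assume first that all estimates succeed. Define

$$V_\beta(x)=M\beta\big(F(\rho x)-F^\star\big)+\frac{\|x\|^2}{2N}.$$

By Lemma 1,

$$0\le V_\beta\le\Phi-M\beta F^\star\le V_\beta+N^2.\tag{8}$$

Since $\|x^\star/\rho\|^2\le N^3$, it follows that $\min\Phi\le M\beta F^\star+\frac32N^2$. Also, $\Phi$ is $(1/N)$-strongly convex and $(6\kappa/N)$-smooth.

We claim that a phase starting with $V_\beta(x)\le10N^2$ ends within $O(N\ell)$ rounds with $V_\beta(x)\le5N^2$. At its start, (8) gives $\Phi(x)-\min\Phi\le11N^2$, and smoothness gives $\|g\|^2\le132\kappa N$.

Choose $\iota'$ in Lemma 6 so that, over $O(N\ell)$ steps, replacing $y_t$ by $x^+$ perturbs each of $\Phi$ and $\|g\|^2$ by at most $1/2$ in total. By Lemma 2(a) and (8), all iterates then have norm $O(N^{3/2})$. The estimate $\|\hat g\|^2$ is within $N$ of $\|g\|^2$. Hence $\|g\|^2\ge2N$ at every step taken, and $\|g\|^2\le4N$ when the phase ends. Each step is of at least one of two kinds.

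- **Steps with $\delta_t\ge N/2$.** By Lemma 2(a), each lowers $\Phi$ by at least $N/3$, and no exact step raises it. There are at most $36N$ such steps.
- **Steps with $\alpha_t\ge1/(2\cdot10^4N)$.** By Lemma 2(b), after $j$ such steps we have $\|g\|^2-N\le132\kappa N\,e^{-j/(2\cdot10^4N)}+\frac12$. The right side falls below $N$ for some $j=O(N\ell)$.

The phase therefore lasts $O(N\ell)$ rounds. At its end, strong convexity gives $\Phi(x)\le\min\Phi+N\|g\|^2/2\le\min\Phi+2N^2$. By (8), $V_\beta(x)\le5N^2$. This proves the claim.

The first phase has $\beta\le\bar\beta/\kappa$, so $V_\beta(0)\le M\beta HB^2/2\le10N^2$. Since $V_{2\beta}\le2V_\beta$, the claim applies to all $O(\ell)$ phases. After the last one, $V_{\bar\beta}(x)\le5N^2$. This gives $F(\rho x)-F^\star\le\epsilon$ and $\|\rho x\|\le4B$.

Cap the numbers of rounds and oracle calls at the bounds above, and make the total failure probability at most $1/(13\kappa)$. The projected output always has error at most $25HB^2/2$. Failures therefore add at most $\epsilon$ to the expected error. ∎

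### B.6 Proof of Theorem 3

For $a<1$, combine part 1 of Theorem 1 with the rate $O(HB^2/R^2+\sigma B/\sqrt{MKR})$ of accelerated mini-batch SGD (Ghadimi and Lan, 2012).

For $a>1$, Assumption 2 implies Assumption 1 for every $k\ge0$, with $T\lesssim H(k+1)^{1-a}$. Choose $k=\lfloor(\kappa^2/M^3)^{1/(2a+1)}\rfloor$. Then both $\sqrt{Mk}$ and $(TB^2/\epsilon)^{1/3}$ are $\lesssim(\kappa M^{a-1})^{1/(2a+1)}$. By Theorem 2, error $2HB^2/\kappa$ is reached in

$$R\lesssim(\kappa M^{a-1})^{1/(2a+1)}\,\ell^{5/2}$$

rounds. Solving for $\kappa$ gives the upper bound. If no $\kappa\ge1$ is affordable, the output $\hat x=0$ already meets that bound. Part 2 of Theorem 1 is the matching lower bound.

For the trace class, Theorem 2 with $k=0$ and $T=H$ gives the upper bound. For the lower bound, use Proposition 1 with $P=1$ and $R<N\le2R$. The eigenvalue bounds in (2) sum to $O(sn\ell_0)$, so we may take $s$ of order $H/(n\ell_0)$. The error is then $\gtrsim HB^2/(\ell_0LR^3)$.

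All the lower-bound instances have exact gradients and a shared optimum, which proves the last assertion. ∎
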